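\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\newtheorem{proposition}{Proposition}[section]
\def\bR{{\mathbf{R}}}
\def\bSG{{\mathbf{SG}}}
\def\bVSG{{\mathbf{VSG}}}
\def\cP{{\cal P}}
\def\cJ{{\cal J}}
\def\Card{\mathop{\rm Card}}
\def\Tr{\mathop{\rm Tr}}
\def\Opt{{\rm Opt}}
\def\qed{\hfill$\Box$}

\begin{document}
\title{Short proofs of the conditions of $\ell_1$-recovery\\
for sparse signals with sign restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Juditsky, K{\i}l{\i}n\c{c} Karzan and Nemirovski characterized the
``$s$-semigood'' matrices, those for which $\ell_1$-minimization recovers
every $s$-sparse signal with prescribed signs of some entries, and derived a
verifiable sufficient condition for this property. We give a short elementary
proof of these results in their full generality. A sign violation is treated
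in the same way as a residual in the linear equations, so that one passage to
the limit replaces three separate constructions of constants. We also obtain
both error bounds for imperfect recovery from one computation, and sharpen
the limit of performance of the verifiable condition.
\end{abstract}

\section{Introduction}

Consider a signal $w\in\bR^n$ observed through an $m\times n$ matrix $A$.
Suppose that $w$ is known to be $s$-sparse (to have at most $s$ nonzero
entries) and to belong to the cone
\[
\cP=\{w\in\bR^n:\ w_i\ge0\ \ \forall i\in P_+\},
\]
where $P_+\subset\{1,\dots,n\}$ is given. The complement of $P_+$ is denoted
by $P_n$. Restrictions $w_i\le0$ reduce to this setting when the corresponding
columns of $A$ are negated. The basic question is:
\begin{quote}
{\em For which $A$ is every $s$-sparse $w\in\cP$ the only minimizer in the
problem}
\[
\min_z\{\|z\|_1:\ Az=Aw,\ z\in\cP\}\,?
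\]
\end{quote}
Following \cite{JKN}, we call such matrices {\sl $s$-semigood}.

For $P_+=\emptyset$ the answer is the nullspace property, which goes back to
Donoho and Huo \cite{DH}. For $P_n=\emptyset$, Donoho and Tanner \cite{DT}
gave an answer in terms of neighborly polytopes, and Zhang \cite{Z} gave one
in terms of the kernel of $A$. Juditsky, K{\i}l{\i}n\c{c} Karzan and
Nemirovski \cite[Proposition 2.1]{JKN} treated arbitrary $P_+$. They showed
that $s$-semigoodness is equivalent to a strict nullspace inequality and to
four quantitative versions of it. One of these versions can be certified by
convex programming \cite[Proposition 4.1]{JKN}. We regard these two
propositions together as the main result of \cite{JKN}.

Later frameworks for general sparsity structures \cite{JKN2} and side
constraints \cite{HMPT} cover parts of this picture. In particular,
\cite[Theorem 2.7]{HMPT} characterizes exact recovery by a strict nullspace
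inequality. Without sign restrictions, the usual route to the quantitative
versions has two stages. Compactness gives a uniform inequality on the kernel
(see, e.g., \cite{CCW}), and this inequality is then extended to $\bR^n$ by
linear algebra \cite{Sun} or by Linear Programming duality
\cite[Appendix A.3.1]{JN2}. To handle signs, \cite{JKN} inserts a third stage,
a covering argument. One could also invoke polyhedral error bounds \cite{H},
at the price of relying on a deeper theorem.

The present paper contributes the following.
\begin{enumerate}
\item The characterization (Section \ref{sec:char}) is proved with all three
stages merged into one step, whose only tool is the Bolzano--Weierstrass
theorem. The proof has no degenerate cases. This is the principal
simplification.
\item The two error bounds (Section \ref{sec:err}) and the validity of the
verifiable condition (Section \ref{sec:ver}) are obtained with the original
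constants. The second error bound turns out to be a special case of the first.
\item A diagonal scaling removes the case distinction from the proof of the
limit of performance and improves the bound (Section \ref{sec:lim}).
\end{enumerate}
The propositions are numbered as in \cite{JKN}. Their proofs, given in the
appendices, use none of the cited results.

\section{Equivalent conditions for $s$-semigoodness}\label{sec:char}

Fix an integer $s\ge1$ and a norm $\|\cdot\|$ on $\bR^m$, with conjugate norm
$\|\cdot\|_*$. Let $\cJ$ be the family of subsets of $\{1,\dots,n\}$ with at
most $s$ elements, and let $[t]_+=\max[t,0]$. For $J\in\cJ$ put
\[
L_J(x)=\sum_{i\in J\cap P_+}x_i+\sum_{i\in J\cap P_n}|x_i|,\qquad
R_J(x)=\sum_{i\notin J}|x_i|,\qquad
V_J(x)=\sum_{i\in P_+\setminus J}[x_i]_+ .
\]
These functions are continuous and positively homogeneous. The last one
measures sign violation: $V_J(x)=0$ means that $x_i\le0$ for all
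$i\in P_+\setminus J$.

\begin{proposition}\label{p:char}
The following are equivalent. Each inequality is required for all $J\in\cJ$
and all $x\in\bR^n$ subject to the indicated restrictions.
\begin{enumerate}
\item[\rm(i)] $A$ is $s$-semigood.
\item[\rm(ii)] $L_J(x)<R_J(x)$ when $x\ne0$, $Ax=0$ and $V_J(x)=0$.
\item[\rm(iii)] For some $\xi\in(0,1)$:
$L_J(x)\le\xi R_J(x)$ when $Ax=0$ and $V_J(x)=0$.
\item[\rm(iv)] For some $\xi\in(0,1)$ and $\theta\ge1$, condition
$\bSG_s(\xi,\theta)$ holds:
\[
L_J(x)\le\xi\,[R_J(x)+(\theta-1)V_J(x)]\quad\hbox{when }Ax=0.
\]
\item[\rm(v)] For some $\xi\in(0,1)$, $\theta\ge1$ and $\beta\ge0$, condition
$\bSG_{s,\beta}(\xi,\theta)$ holds:
\[
L_J(x)\le\beta\|Ax\|+\xi\,[R_J(x)+(\theta-1)V_J(x)].
\]
\item[\rm(vi)] For some $\xi\in(0,1)$ and $\beta\ge0$, condition
$\bSG_{s,\beta}(\xi)$ holds:
\[
L_J(x)\le\beta\|Ax\|+\xi R_J(x)\quad\hbox{when }V_J(x)=0.
\]
\end{enumerate}
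\end{proposition}
The proof is in Appendix \ref{a:char}.

\paragraph{Relation to the original formulation.}
Let $\psi_i(t)=\max[-t,\theta t]$ for $i\in P_+$, and $\psi_i(t)=|t|$ for
$i\in P_n$. Since $\max[-t,\theta t]=|t|+(\theta-1)[t]_+$, the bracket in (iv)
and (v) equals $\sum_{i\notin J}\psi_i(x_i)$, which is how it is written in
\cite{JKN}. Next, set $\Psi(x)=\sum_i\psi_i(x_i)$ and
\[
\Theta(x)=\max_{J\in\cJ}\Big[\sum_{i\in J\cap P_+}
\max[(1-\xi)x_i,(1+\theta\xi)x_i]+\sum_{i\in J\cap P_n}(1+\xi)|x_i|\Big].
\]
The expression maximized over $J$ is $L_J(x)+\xi\sum_{i\in J}\psi_i(x_i)$,
whence
\begin{equation}\label{theta}
\Theta(x)-\xi\Psi(x)
=\max_{J\in\cJ}\big\{L_J(x)-\xi\,[R_J(x)+(\theta-1)V_J(x)]\big\}.
\end{equation}
This gives the second form of (iv) stated in \cite{JKN}:
$\Theta\le\xi\Psi$ on the kernel of $A$.

\paragraph{Origin of the simplification.}
In \cite[Appendix A]{JKN} the constants are found one at a time: $\xi$ by
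maximizing a ratio, $\theta$ from local estimates and a finite subcovering,
and $\beta$ by projecting onto the kernel. Kernel vectors supported on $J$
need a separate argument at three places.

In the notation above, however, $\beta$ and $\theta$ play the same role: they
determine the penalty weights for the constraints $Ax=0$ and $V_J(x)=0$ in
(ii). We may therefore let $\beta,\theta\to\infty$ and $\xi\to1$ together,
and go from (ii) straight to (v), which contains (iii), (iv) and (vi).
Replacing a constraint by a large penalty is a classical device, familiar from
the lemma of Finsler and Debreu on quadratic forms \cite{F,D}.

No ratio or covering is needed now, so two of the three special arguments
disappear. The third disappears when a competitor $w-x$ is tested on the set
$\{i:w_ix_i>0\}$ instead of the whole support of $w$. This choice is a variant
of the splitting of indices by sign used in \cite[Appendices A and B]{JKN}.
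The test signal in the implication (i)$\Rightarrow$(ii) is of the standard
kind, cf.\ \cite{JKN,HMPT}.

\section{Accuracy of imperfect $\ell_1$-recovery}\label{sec:err}

The same choice of index set handles noise, approximate sparsity and inexact
minimization. Let $w^s$ be the vector which keeps $s$ entries of $w$ of
largest magnitude and is zero elsewhere.

\begin{proposition}\label{p:err}
Let $w\in\cP$ and $y\in\bR^m$ satisfy $\|w-w^s\|_1\le\mu$ and
$\|Aw-y\|\le\varepsilon$. Put
\[
\Opt=\min_z\{\|z\|_1:\ \|Az-y\|\le\varepsilon,\ z\in\cP\},
\]
and let $\widehat w\in\cP$ satisfy $\|\widehat w\|_1\le\Opt+\nu$ and
$\|A\widehat w-y\|\le\delta$. Let $\xi\in(0,1)$ and $\beta\ge0$.
\begin{enumerate}
\item Under $\bSG_{s,\beta}(\xi,\theta)$ with $\theta\ge1$,
\begin{equation}\label{err}
\|\widehat w-w\|_1\le\frac{1+\xi}{1-\xi}\,\nu
+\frac{2(1+\xi\theta)}{1-\xi}\,\mu
+\frac{2\beta}{1-\xi}\,(\varepsilon+\delta).
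\end{equation}
\item Let $\alpha$ be the largest $\|\cdot\|$-norm of a column of $A$. Then
$\bSG_{s,\beta}(\xi)$ implies $\bSG_{s,\beta}(\xi,\theta)$ with
$\theta=\beta\alpha/\xi\ge1$. Hence it implies {\rm(\ref{err})} with
$\beta\alpha$ in place of $\xi\theta$.
\end{enumerate}
\end{proposition}
The proof is in Appendix \ref{a:err}. The requirement $\widehat w\in\cP$ is
implicit in the statement of \cite[Proposition 3.1]{JKN} and is used in the
proof given there.

\section{The verifiable sufficient condition}\label{sec:ver}

Let $\xi\in[0,1)$, $\theta\ge1$ and $\rho,\sigma\ge0$. Define
\[
d_i(t)=\begin{cases}(1+\theta\xi)[t]_+,&i\in P_+,\\
(1+\xi)|t|,&i\in P_n,\end{cases}
\qquad
\Phi_s(x)=\max_{J\in\cJ}\sum_{i\in J}d_i(x_i).
\]
The condition introduced in \cite{JKN} is the solvability of a system of
explicit convex inequalities:
\begin{quote}
$\bVSG_s(\xi,\theta,\rho,\sigma)$: {\sl For some $v\in\bR^m$ with
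$\|v\|_*\le\rho$ and some $Y=[y_1,\dots,y_n]\in\bR^{m\times n}$ with all
$\|y_i\|_*\le\sigma$, the columns $C_i$ of $I-Y^TA$ satisfy}
\[
\Phi_s(-C_i)+(A^Tv)_i\le\xi,\qquad
\Phi_s(C_i)-(A^Tv)_i\le
\begin{cases}\theta\xi,&i\in P_+,\\ \xi,&i\in P_n.\end{cases}
\]
\end{quote}
By positive homogeneity, the displayed inequalities say exactly that
\begin{equation}\label{col}
\Phi_s(tC_i)\le\xi\psi_i(t)+t\,(A^Tv)_i
\qquad\forall t\in\bR,\ 1\le i\le n.
\end{equation}

\begin{proposition}\label{p:ver}
Condition $\bVSG_s(\xi,\theta,\rho,\sigma)$ implies that $A$ is $s$-semigood
and satisfies $\bSG_{s,\beta}(\xi,\theta)$ with
\[
\beta=\rho+\sigma\max_{J\in\cJ}
\big[(1+\theta\xi)\Card(J\cap P_+)+(1+\xi)\Card(J\cap P_n)\big]
\le\rho+\sigma s(1+\theta\xi).
\]
\end{proposition}
The proof is in Appendix \ref{a:ver}.

\paragraph{Relation to earlier arguments.}
The proof is the triangle inequality argument known for unsigned signals
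\cite{JN}, \cite[Proposition 4.2]{JKN2}. We add only the observation that
this argument needs no symmetry once the hypothesis is written as
(\ref{col}). The auxiliary test vector and the sums over sign classes in
\cite[Appendix C]{JKN} are then unnecessary.

\section{Limits of performance of the verifiable condition}\label{sec:lim}

It is shown in \cite[Proposition 5.1]{JKN} that $\bVSG_s$ forces
$s\le2\sqrt{2m}+1$ when $n>2(2\sqrt{2m}+1)^2$. The next statement has a weaker
premise and a stronger conclusion.

\begin{proposition}\label{p:lim}
If $n>2m$ and $A$ satisfies $\bVSG_s(\xi,\theta,\rho,\sigma)$, then
\[
s<1+\sqrt{\frac{mn}{n-2m}}.
\]
In particular, $s<1+\sqrt{2m}$ when $n\ge4m$.
\end{proposition}
The proof is in Appendix \ref{a:lim}. As in \cite{JN,JKN}, it compares the
trace of a low-rank matrix with its Frobenius norm. In \cite{JKN} this is done
for the submatrix indexed by the larger of $P_+$ and $P_n$. Scaling the rows
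lets us use all $n$ indices at once.

\appendix

\section{Proof of Proposition \ref{p:char}}\label{a:char}

\noindent{\bf (i)$\Rightarrow$(ii):}
Let $x\ne0$, $Ax=0$ and $V_J(x)=0$. Put $w_i=|x_i|$ on $J\cap P_+$, $w_i=x_i$
on $J\cap P_n$, and $w_i=0$ outside $J$. Then $w$ is $s$-sparse and both $w$
and $w-x$ lie in $\cP$. By (i),
\[
0<\|w-x\|_1-\|w\|_1=R_J(x)-L_J(x).
\]

\noindent{\bf (ii)$\Rightarrow$(v):}
Suppose that (v) fails. Taking $\xi=k/(k+1)$, $\theta=k+2$ and $\beta=k$ for
$k=1,2,\dots$, we find $J_k\in\cJ$ and $x^k$ with $\|x^k\|_1=1$ such that
\[
\frac{k}{k+1}R_{J_k}(x^k)+k\big[\|Ax^k\|+V_{J_k}(x^k)\big]
<L_{J_k}(x^k)\le1.
\]
Along a subsequence, $J_k$ is a fixed set $J$ and $x^k\to x\ne0$. In the limit
$Ax=0$, $V_J(x)=0$ and $R_J(x)\le L_J(x)$, contrary to (ii).

\medskip
\noindent{\bf (v)$\Rightarrow$(iv)$\Rightarrow$(iii) and
(v)$\Rightarrow$(vi)$\Rightarrow$(iii):}
Impose $Ax=0$ and $V_J(x)=0$, in either order.

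\medskip
\noindent{\bf (iii)$\Rightarrow$(i):}
Let $w\in\cP$ be $s$-sparse, and let $w-x\in\cP$ with $x\ne0$ and $Ax=0$.
Take $J=\{i:w_ix_i>0\}\in\cJ$. For $i\in P_+$ we have $w_i\ge[x_i]_+$, so
$i\in J$ if and only if $x_i>0$. Thus $V_J(x)=0$ and
$L_J(x)=\sum_{i\in J}|x_i|$. By (iii), $L_J(x)\le\xi R_J(x)$; as
$L_J(x)+R_J(x)=\|x\|_1>0$, this gives $L_J(x)<R_J(x)$. Finally,
$|w_i-x_i|-|w_i|$ is at least $-|x_i|$ on $J$ and equals $|x_i|$ outside $J$.
Therefore
\[
\|w-x\|_1-\|w\|_1\ge R_J(x)-L_J(x)>0. \tag*{$\Box$}
\]

\section{Proof of Proposition \ref{p:err}}\label{a:err}

\noindent{\bf 1.}
Let $x=w-\widehat w$, so that $\|Ax\|\le\varepsilon+\delta$. Let $S$ be the
support of $w^s$, take $J=\{i\in S:w_ix_i>0\}$, and write $L,R,V$ for
$L_J(x),R_J(x),V_J(x)$. Since $w_i\ge[x_i]_+$ on $P_+$, an index
$i\in S\cap P_+$ lies in $J$ if and only if $x_i>0$. Hence
$L=\sum_{i\in J}|x_i|$ and $V\le\sum_{i\notin S}|w_i|\le\mu$.

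The difference $|\widehat w_i|-|w_i|$ is at least $-|x_i|$ on $J$, equals
$|x_i|$ on $S\setminus J$, and is at least $|x_i|-2|w_i|$ outside $S$. These
differences sum to at most $\nu$, because $\Opt\le\|w\|_1$. This gives the
first inequality below, and $\bSG_{s,\beta}(\xi,\theta)$ gives the second:
\[
R-L\le\nu+2\mu,\qquad
L-\xi R\le\beta(\varepsilon+\delta)+\xi(\theta-1)\mu.
\]
Substituting them into $(1-\xi)\|x\|_1=(1+\xi)(R-L)+2(L-\xi R)$ yields
(\ref{err}).

\medskip
\noindent{\bf 2.}
Given any $x\in\bR^n$ and $J\in\cJ$, obtain $x'$ from $x$ by setting to zero
the positive entries indexed by $P_+\setminus J$. Then $V_J(x')=0$, and
$\bSG_{s,\beta}(\xi)$ gives
\[
L_J(x)=L_J(x')\le\beta\,[\|Ax\|+\alpha V_J(x)]+\xi\,[R_J(x)-V_J(x)].
\]
This is $\bSG_{s,\beta}(\xi,\theta)$ with $\theta=\beta\alpha/\xi$. Applying
$\bSG_{s,\beta}(\xi)$ to the first basis vector and $J=\{1\}$ shows that
$\beta\alpha\ge1$, so $\theta\ge1$. \qed

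\section{Proof of Proposition \ref{p:ver}}\label{a:ver}

Comparing terms shows that $\Theta\le\Phi_s$, and $\Phi_s$ is subadditive
because every $d_i$ is. Since $d_i(y_i^TAx)\le d_i(1)\,\sigma\|Ax\|$, we have
$\Phi_s(Y^TAx)\le(\beta-\rho)\|Ax\|$. Now $x=Y^TAx+\sum_ix_iC_i$, so by
(\ref{col}),
\[
\Theta(x)\le\Phi_s(Y^TAx)+\sum_i\Phi_s(x_iC_i)
\le(\beta-\rho)\|Ax\|+\xi\Psi(x)+v^TAx
\le\beta\|Ax\|+\xi\Psi(x).
\]
By (\ref{theta}), this is $\bSG_{s,\beta}(\xi,\theta)$. It implies item (iii)
of Proposition \ref{p:char} with any constant in $(\xi,1)$, so $A$ is
$s$-semigood. \qed

\section{Proof of Proposition \ref{p:lim}}\label{a:lim}

We may assume that $r=s-1\ge1$. Let $c_i=1+\theta\xi$ on $P_+$ and
$c_i=2+2\xi$ on $P_n$, so that $d_i(t)+d_i(-t)=c_i|t|$. Adding the cases
$t=\pm1$ of (\ref{col}), we get for every $j$ and every $J\in\cJ$
\[
\sum_{i\in J}c_i|(C_j)_i|\le\Phi_s(C_j)+\Phi_s(-C_j)
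\le\xi\,[\psi_j(1)+\psi_j(-1)]<c_j.
\]
Put $Z=Y^TA$ and take $J=K\cup\{j\}$, where $j\notin K$ and $\Card(K)\le r$.
Then
\[
\sum_{i\in K}c_i|Z_{ij}|<c_j-c_j|1-Z_{jj}|\le c_jZ_{jj}.
\]
In particular $Z_{jj}>0$. The matrix $M$ with entries
$M_{ij}=c_iZ_{ij}/(c_jZ_{jj})$ has unit diagonal and rank at most $m$. In each
of its columns the $r$ largest off-diagonal magnitudes sum to less than 1, so
the remaining off-diagonal magnitudes are less than $1/r$. Its Frobenius norm
therefore satisfies $\|M\|_F^2<n(2+n/r^2)$. If $\Pi$ is the orthogonal
projector onto the range of $M$, the Cauchy--Schwarz inequality gives
\[
n^2=[\Tr(\Pi M)]^2\le\|\Pi\|_F^2\,\|M\|_F^2<mn\,(2+n/r^2).
\]
Hence $r^2<mn/(n-2m)$. \qed

\begin{thebibliography}{99}
\bibitem{CCW} J.~Cahill, X.~Chen, R.~Wang, The gap between the null space
property and the restricted isometry property, arXiv:1506.03040.
\bibitem{D} G.~Debreu, Definite and semidefinite quadratic forms,
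{\em Econometrica} 20 (1952), 295--300.
\bibitem{DH} D.~Donoho, X.~Huo, Uncertainty principles and ideal atomic
decomposition, {\em IEEE Trans. Inform. Theory} 47 (2001), 2845--2862.
\bibitem{DT} D.~Donoho, J.~Tanner, Sparse nonnegative solution of
underdetermined linear equations by linear programming,
{\em Proc. Natl. Acad. Sci. USA} 102 (2005), 9446--9451.
\bibitem{F} P.~Finsler, \"Uber das Vorkommen definiter und semidefiniter
Formen in Scharen quadratischer Formen,
{\em Comment. Math. Helv.} 9 (1937), 188--192.
\bibitem{HMPT} J.~Heuer, F.~Matter, M.~E.~Pfetsch, T.~Theobald, Block-sparse
recovery of semidefinite systems and generalized null space conditions,
arXiv:1907.09442.
\bibitem{H} A.~J.~Hoffman, On approximate solutions of systems of linear
inequalities, {\em J. Res. Nat. Bur. Standards} 49 (1952), 263--265.
\bibitem{JKN} A.~Juditsky, F.~K{\i}l{\i}n\c{c} Karzan, A.~Nemirovski,
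Verifiable conditions of $\ell_1$-recovery for sparse signals with sign
restrictions, arXiv:0904.0068.
\bibitem{JKN2} A.~Juditsky, F.~K{\i}l{\i}n\c{c} Karzan, A.~Nemirovski,
On unified view of nullspace-type conditions for recoveries associated with
general sparsity structures, arXiv:1207.1119.
\bibitem{JN} A.~Juditsky, A.~Nemirovski, On verifiable sufficient conditions
for sparse signal recovery via $\ell_1$ minimization, arXiv:0809.2650.
\bibitem{JN2} A.~Juditsky, A.~Nemirovski, Accuracy guarantees for
$\ell_1$-recovery, arXiv:1008.3651.
\bibitem{Sun} Q.~Sun, Sparse approximation property and stable recovery of
sparse signals from noisy measurements, arXiv:1107.5203.
\bibitem{Z} Y.~Zhang, A simple proof for recoverability of
$\ell_1$-minimization (II): the nonnegativity case, Technical Report TR05-10,
Rice University, 2005.
\end{thebibliography}

\end{document}
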